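# MEAN ABSOLUTE ERROR OF THE MEDIAN ESTIMATOR IN GENERALIZED LINEAR MODELS WITH BINARY RESPONSES

Claude

*Autonomous unpublished manuscript*

The paper asks whether the median estimator of Hobza, Pardo and Vajda has a finite mean absolute error on the samples where it exists. We consider models with an intercept and $d-1\ge1$ normal regressors or, more generally, random regressors satisfying two mild density and moment conditions. For every link, every sample size $n\ge d$ and every finite level of enhancement, the error is infinite. For the fully enhanced estimator, and also for the Bianco–Yohai and least squares estimators, the answer depends on the model. The error is finite in the probit model in every dimension, and in the logistic model with one regressor. For all sufficiently large $n$ it is infinite in the logistic model with two or more regressors, and in both log-log models. In the scobit and power logit models with large $n$, it is finite exactly when there is one regressor and the shape parameter does not exceed $\lambda^*\approx1.213$.

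*Keywords:* generalized linear models, binary responses, median estimator, statistical enhancing, Bianco–Yohai estimator, heavy tails, existence of moments

## 1. INTRODUCTION AND BASIC CONCEPTS

Let $(\xi_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $Y_i\in\{0,1\}$. Put $x_i=(1,\xi_i^T)^T\in\mathbb R^d$, where $n\ge d\ge2$. A generalized linear model describes $\Pr(Y_i=1\mid x_i)$ by $\pi(x_i^T\beta_0)$, where $\pi:\mathbb R\to(0,1)$ is an increasing bijection with inverse $g$. The six models of Hobza, Pardo and Vajda [9] fall into three families.

a) *Probit model:* $\pi(\eta)=\Phi(\eta)$.

b) *Scobit model:* $\pi(\eta)=1-(1+e^\eta)^{-\lambda}$, $\lambda>0$. The case $\lambda=1$ is the *logistic model*. Replacing $(Y,\beta)$ by $(1-Y,-\beta)$ gives the *power logit model*.

c) *Complementary log-log model:* $\pi(\eta)=1-\exp(-e^\eta)$. Replacing $Y$ by $1-Y$ gives the *log-log model* of [9].

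All our conditions and conclusions are invariant under these replacements.

The $k$-Med-estimator of [8, 9] minimizes

$$L_k(\beta)=\sum_{i=1}^n\sum_{j=1}^k\left|Y_i+U_{ij}-\varphi(x_i^T\beta)\right|,\qquad \varphi=m\circ\pi,\quad m(p)=1+\frac{p-1/2}{p\vee(1-p)}. \tag{1}$$

The $U_{ij}$ are uniform on $(0,1)$, independent of each other and of the data. The case $k=1$ is the median estimator, and taking $k>1$ is called *enhancement*. Similar smoothing was used for counts by Machado and Santos Silva [12].

We say that an estimator *exists* if its criterion attains its infimum, and then $\hat\beta$ is any measurable choice of a minimizer. Put

$$\bar F(t)=\Pr(\hat\beta\text{ exists},\ \|\hat\beta\|>t),\qquad \mathrm{MAE}=E\big[\|\hat\beta-\beta_0\|_1;\ \hat\beta\text{ exists}\big].$$

The MAE is finite if and only if $\int_0^\infty\bar F<\infty$. Conditioning on existence only divides it by a constant.

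In [9], estimators are ranked by simulated mean absolute errors after failed fits have been discarded. At $n=50$ and $n=100$ the errors of the median estimators are strikingly large, and they often increase from $k=5$ to $k=10$. This suggests a question. *Is the quantity being simulated finite, and does enhancement affect the answer?*

Earlier work does not decide this. Asymptotic normality was proved in [8, 9], and for a modified median estimator in [7]. Existence was studied by Albert and Anderson [1] and Candès and Sur [3] for the logistic maximum likelihood estimator (MLE), and by Croux and Haesbroeck [5] for estimators of the Bianco–Yohai type [2]. The finite-sample bounds of Chardon, Lerasle and Mourtada [4] control the MLE with high probability, which leaves the extreme tail open. Karakuş and Eyüpoğlu [11] determine tail indices of posterior distributions for fixed separated data, where the tails come from the prior. Tails of estimators in linear regression were studied by He et al. [6], and an estimator without a mean is familiar from simultaneous equations [13]. We know of no earlier result on the moments of the estimators considered here.

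We find two causes of an infinite mean. For finite $k$, the estimator can interpolate $d$ smoothed responses whose regressors nearly lie in a hyperplane. This happens for every link (Section 2). For $k=\infty$, the gain from one misclassified observation can decay at almost the same rate as the losses of $d$ correctly classified ones. An entropy inequality decides whether this produces a distant minimizer, and the outcome depends on the link and the dimension (Section 3). Section 4 collects the consequences.

## 2. FINITE-SAMPLE THEORY

The lower bounds use the first of the following conditions, and the upper bounds use the second.

**(c1)** There are an open ball $B\subset\mathbb R^{d-1}$ and $c_0>0$ such that $\Pr(\xi_1\in S,Y_1=y)\ge c_0|S|$ for all Borel $S\subset B$ and $y=0,1$.

**(c2)** The regressor $\xi_1$ has a bounded density and finite moments of all orders.

Both hold for nondegenerate normal regressors in each of the models. Neither requires the model to be correct.

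We write $s_i=2Y_i-1$ and $\eta_i=x_i^T\beta$, and call $z_i=s_i\eta_i$ the *margin*. A sample *overlaps* if no $\beta\ne0$ has all margins nonnegative. In the logistic model this is equivalent to the existence of a unique MLE [1]. Positive constants $c,C$ may change from line to line. They may depend on $n$, but never on $t$.

### 2.1. Finite enhancement

Put
$$\Gamma_k=g\Big(1-\frac1{4\sqrt k}\Big)-g\Big(\frac1{4\sqrt k}\Big).$$
Then $\Gamma_k>0$ and $\Gamma_k\to\infty$. For example, $\Gamma_k\sim\ln k$ in the logistic model and $\Gamma_k\sim2\sqrt{\ln k}$ in the probit model.

**Theorem 2.1.** Let (c1) hold and let $v\in\mathbb R^d$ be nonzero. There is $c>0$, independent of $k$ and of the link, such that the $k$-Med-estimator satisfies

$$\liminf_{t\to\infty}\ t\,\Pr(\hat\beta\text{ exists},\ v^T\hat\beta>t)\ \ge\ c\,\Gamma_k. \tag{2}$$

If $n\ge2d+1$, the lower limit remains positive when only overlapping samples are counted.

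*Proof.* The vectors $\beta$ whose hyperplane $\{\xi:(1,\xi^T)\beta=0\}$ meets $B$ form a symmetric set with nonempty interior. So one of them has $v^T\beta>0$. Confine $\xi_1,\dots,\xi_{d-1}$ to small balls around affinely independent points of its hyperplane in $B$. They then span a hyperplane given by a vector $\beta^\circ=(a,b^T)^T$ with $\|b\|=1$ and $v^T\beta^\circ\ge c_1>0$. Take

$$\xi_d=\sum_{j<d}\mu_j\xi_j+\delta b,$$

where $\mu$ is a probability vector and $\delta>0$ is small. For $i>d$, confine $\xi_i$ to a fixed ball $B_+\subset B$ on which $x^T\beta^\circ>0$ for all these $\beta^\circ$. Let $Y_i=0$ for $i<d$ and $Y_i=1$ for $i\ge d$.

Let $M_i$ be the interval of sample medians of $U_{i1},\dots,U_{ik}$, and put $\rho=1/(8\sqrt k)$. We require

$$M_i\subset(\tfrac12,\tfrac12+\rho)\ \ (i<d),\qquad M_d\subset(\tfrac12-\rho,\tfrac12),\qquad M_i\subset(\tfrac12,1)\ \ (i>d).$$

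These events have positive probability for each $k$. By the asymptotic normality of central order statistics, their probabilities are bounded below uniformly in $k$.

Let $f_i(\eta)=\sum_j|Y_i+U_{ij}-\varphi(\eta)|$. The function $\varphi$ increases from $1/2$ to $3/2$. Hence for $i>d$ the function $f_i$ approaches its infimum as $\eta\to+\infty$.

For $i\le d$, the minimizers of $f_i$ form the compact interval $\varphi^{-1}(Y_i+M_i)$. We have $m(p)\ge(1+p)/2$ for $p\le1/2$, and $m(1-p)=2-m(p)$. So this interval lies in $(-\infty,g(2\rho))$ for $i<d$, and in $(g(1-2\rho),\infty)$ for $i=d$. Enlarge it to a compact interval $J_i$ in the same half-line. Since $f_i$ is convex in $\varphi$, there is $\varepsilon>0$ with $f_i\ge\min f_i+\varepsilon$ outside $J_i$.

Fix all variables except $\delta$. The values $\eta_1,\dots,\eta_d$ determine

$$\beta=\beta'+\delta^{-1}\Big(\eta_d-\sum_{j<d}\mu_j\eta_j\Big)\beta^\circ, \tag{3}$$

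where $\beta'$ solves $x_j^T\beta'=\eta_j$ for $j<d$ and $(0,b^T)\beta'=0$. If $\eta_i\in J_i$ for all $i\le d$, then $\beta'$ is bounded and the bracket is at least $\Gamma_k$.

Choose $\eta_1,\dots,\eta_d$ to minimize $f_1,\dots,f_d$, and let $\delta\to0$. By (3), $\eta_i\to+\infty$ for $i>d$, so $L_k(\beta)\to\sum_i\inf f_i$. Thus, for small $\delta$, the infimum of $L_k$ is attained, and it is attained only in the compact set $\{\eta_i\in J_i,\ i\le d\}$. Every minimizer therefore satisfies $v^T\beta\ge c_1\Gamma_k/\delta-O(1)$.

The event in (2) consequently occurs for $0<\delta<(1-o(1))c_1\Gamma_k/t$. Integrating over the other variables with (c1) and Fatou's lemma proves (2).

For the last assertion, modify observations $d+1,\dots,2d+1$, keeping their regressors in $B_+$. Give the first $d$ of them $Y_i=1$ and all $U_{ij}>1/2$. Give the last one $Y_{2d+1}=0$, and place its regressor inside the simplex spanned by the other $d$. The sample then overlaps. Moreover,

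$$f_i(\eta)=f_i(\infty)+k(\tfrac32-\varphi(\eta))\quad(d<i\le2d),\qquad f_{2d+1}(\eta)\ge f_{2d+1}(\infty)-k(\tfrac32-\varphi(\eta)).$$

Since $\eta_{2d+1}\ge\min_{d<i\le 2d}\eta_i$, the infimum of the sum of these $d+1$ terms is its limit at $+\infty$. The preceding argument applies with this sum treated as one term. □

### 2.2. Full enhancement

Let $q_i=\pi(\eta_i)$ if $Y_i=1$, and $q_i=1-\pi(\eta_i)$ otherwise. Consider the criteria

$$L(\beta)=\sum_i\ell(q_i),\qquad \ell(q)=\int_q^1(1-u)\,\omega(u)\,du. \tag{4}$$

This is the usual integral form of a proper scoring rule [15]. We assume that $\omega$ is positive and continuous on $[0,1]$, symmetric about $1/2$, and continuously differentiable near the endpoints. The class contains three estimators of interest.

- **Fully enhanced median estimator.** By the law of large numbers and direct integration, $L_k/k\to L+n/4$ with $\omega(u)=\frac12(u\vee(1-u))^{-3}$. For the logistic model, compare the modified median estimator of [7].
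- **Bianco–Yohai estimator**, as specified in [9]. Up to an additive constant, its criterion is (4) with $\omega(u)=(1+\ln u)_+/u+(1+\ln(1-u))_+/(1-u)$.
- **Least squares estimator.** Here $\omega=2$.

We rescale so that $\omega(0)=1$, and write $\bar\ell=\ell(0)$. Then

$$\ell(q)\sim\tfrac12(1-q)^2\quad(q\to1),\qquad \bar\ell-\ell(q)\sim q\quad(q\to0). \tag{5}$$

The lower bounds use the following samples, numbered $0,\dots,n-1$. Fix signs $s_0,\dots,s_d$ such that both signs occur among $s_1,\dots,s_d$. Let $K\subset(0,\infty)^d$ be a closed ball in the hyperplane $\{\mu:\sum_j\mu_js_j=-s_0\}$. A sample with these signs is *regular* if:

- $x_1,\dots,x_d$ are linearly independent;
- $-s_0x_0=\sum_{j=1}^d\mu_js_jx_j$ with $\mu\in K$;
- the other observations form $d$ prescribed groups of size at least $N$, and each observation $i$ of group $j$ has $s_i=s_j$ and $s_ix_i=s_jx_j+\sum_{l=1}^d\varepsilon_{il}s_lx_l$ with $0<\varepsilon_{il}<\varepsilon_0$.

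The margins $z=(z_1,\dots,z_d)$ are then coordinates for $\beta$, and

$$\zeta:=-z_0=\sum_{j=1}^d\mu_jz_j.$$

In particular, regular samples overlap. If all $z_j\ge0$, the members of group $j$ have margin at least $z_j$. Hence

$$\sum_{j=1}^d\ell(q_j)\ \le\ L-\ell(q_0)\ \le\ n\sum_{j=1}^d\ell(q_j). \tag{6}$$

**Lemma 2.2.** Given $K$ and $M>0$, there are $\varepsilon_0$ and $N$ such that the following hold for $n\ge d+1+dN$.

(a) For a regular sample, $L(\beta)\le\bar\ell$ implies $\zeta,z_1,\dots,z_d\ge M$.

(b) For a regular sample, if $\inf L<\bar\ell$, the infimum is attained.

(c) Under (c1), for every Borel $K'\subset K$, the sample is regular with $\mu\in K'$ and all $\xi_i\in B$ with probability at least $c|K'|$. Here $|K'|$ denotes $(d-1)$-dimensional volume.

*Proof.* (a) If $L\le\bar\ell$, each group contains an observation with loss at most $\bar\ell/N$. Its margin is at least $M_N$, where $M_N\to\infty$ as $N\to\infty$. These $d$ margins form the vector $(I+E)z$, where $E$ has entries in $(0,\varepsilon_0)$. For small $\varepsilon_0$ we have $\mu^T(I+E)^{-1}\ge\mu^T/2$ componentwise, uniformly on $K$. Hence $\zeta\ge cM_N$, with $c$ depending only on $K$. For large $N$, the bound $\ell(q_j)\le\bar\ell-\ell(q_0)$ now forces every $z_j$ to be large too.

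(b) On $\{L\le\bar\ell-\varepsilon\}$ the number $\zeta$ is bounded above, and all $z_j$ are positive by (a). So this set is compact.

(c) Confine $\xi_1,\dots,\xi_d$ to small balls around the vertices of a small simplex at the centre of $B$. The other regressors are affine combinations of these with bounded coefficients, so they lie in $B$. The maps from coefficients to regressors have Jacobians bounded away from zero. Finally, the set $\{\varepsilon\in(0,\varepsilon_0)^d:\sum_l\varepsilon_ls_l=0\}$ has positive $(d-1)$-dimensional volume because both signs occur. □

For the upper bounds, fix a small $\varepsilon>0$. Constants in exponents will not depend on $\varepsilon$, so bounds of the form $Ct^{-a+C\varepsilon}$ yield $t^{-a+o(1)}$. The next lemma is a standard covering argument.

**Lemma 2.3.** Let (c2) hold, $l\ge d$, $t\ge1$ and $0<\rho\le1$. Restrict attention to samples with $\max_i\|\xi_i\|\le t^\varepsilon$.

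(a) The probability that some unit vector $\beta$ satisfies $|x_i^T\beta|\le\rho$ for $l$ of the observations is at most $Ct^{C\varepsilon}\rho^{l-d+1}$.

(b) Fix a finite set of real numbers. The probability that some unit vector $(\beta,u)$ satisfies $|x_i^T\beta-\tau_iu|\le\rho$ for $l$ of the observations, with $\tau_i$ in this set and not all equal, is at most $Ct^{C\varepsilon}\rho^{l-d}$.

*Proof.* We may fix the observations and the $\tau_i$, and assume that $\rho$ is small. Write $\beta=(a,b^T)^T$. In (b), two different values of $\tau_i$ give $\|(a,u)\|\le C(\rho+t^\varepsilon\|b\|)$. Hence $\|b\|\ge ct^{-\varepsilon}$, and the same bound holds in (a).

The unit vectors with this property have a $\rho$-net of size $C\rho^{-(d-1)}$ in (a) and $C\rho^{-d}$ in (b). For a fixed net point, each of the $l$ regressors must lie in a slab of width $C\rho t^{2\varepsilon}$ inside the ball of radius $t^\varepsilon$. These events are independent, and each has probability at most $C\rho t^{d\varepsilon}$. □

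Let $G_t$ be the event that $\max_i\|\xi_i\|\le t^\varepsilon$ and that every matrix formed by $d$ of the $x_i$ has smallest singular value at least $t^{-3}$. By (c2) and Lemma 2.3(a), $\Pr(G_t^c)=O(t^{-2})$. Put $A=3d+1$.

**Lemma 2.4.** Let $t$ be large and let $G_t$ occur. Suppose that $|J|<d$ and that $\sum_{i\notin J}g_ix_i\in\operatorname{span}\{x_i:i\in J\}$, with all $g_i\ne0$. Then at least $d+1-|J|$ of the $|g_i|$ are at least $t^{-A}\max|g_i|$.

*Proof.* Order the $|g_i|$ decreasingly. Take the determinant of the sum together with the $d-1$ vectors that are indexed by $J$ or ranked $2,\dots,d-|J|$. This determinant vanishes. So there is a term of rank $d+1-|J|$, and
$$t^{-3d}|g_{(1)}|\le n(2t^\varepsilon)^d\,|g_{(d+1-|J|)}|. \qquad\square$$

Every local minimizer of (4) satisfies

$$\sum_is_iw_ix_i=0,\qquad w_i=(1-q_i)\,\omega(q_i)\,\pi'(\eta_i)>0. \tag{7}$$

On $G_t$, the set $I=\{i:w_i\ge t^{-A}\max_jw_j\}$ has at least $d+1$ elements by Lemma 2.4. It contains both responses, by the first coordinate of (7).

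Let $H$ denote Shannon entropy, and put $H_2(p)=H(p,1-p)$.

**Lemma 2.5.** Let $\beta$ be a local minimizer of (4) at which all $|z_i|$ are large enough for $L$ to be twice differentiable. Then
$$W:=\sum_{z_i>0}|z_i|w_i=\sum_{z_i<0}|z_i|w_i.$$
The numbers $\nu_i=|z_i|w_i/W$ thus form probability vectors $\nu^+$ and $\nu^-$ on the positive and negative margins. Put $\gamma_i=-z_i\,\partial\ln w_i/\partial z_i$. For any $a>0$ and $\chi_i=\gamma_i+a\ln(|z_i|w_i)$,

$$a\big(H(\nu^+)-H(\nu^-)\big)\ \ge\ \sum_{z_i<0}\nu_i\chi_i-\sum_{z_i>0}\nu_i\chi_i. \tag{8}$$

*Proof.* At $r=1$, the function $r\mapsto L(r\beta)$ has first derivative $-\sum z_iw_i=0$ and second derivative $\sum z_iw_i\gamma_i\ge0$. Substitute $\gamma_i=\chi_i-a\ln\nu_i-a\ln W$. The terms containing $\ln W$ cancel. □

## 3. TAILS IN SOME GENERALIZED LINEAR MODELS

In Sections 3.1–3.3, $\hat\beta$ minimizes any criterion of the form (4). The upper bounds remain true for every choice of a local minimizer.

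### 3.1. Probit model

**Theorem 3.1.** In the probit model under (c2), $\bar F(t)\le t^{-2+o(1)}$ for all $n\ge d\ge2$. In particular, the MAE is finite.

*Proof.* Here $w=\Phi(-z)\,\omega(\Phi(z))\,\Phi'(z)$. Mills' expansion gives

$$\begin{aligned}
z\to+\infty:&\quad \ln(zw)=-z^2+O(1), &&\gamma=2z^2+O(1),\\
z\to-\infty:&\quad \ln(|z|w)=-z^2/2+\ln|z|+O(1), &&\gamma=z^2+O(1).
\end{aligned}$$

With $a=2$, we obtain $\chi=O(1)$ in the first case and $\chi=2\ln|z|+O(1)$ in the second. If all $|z_i|$ are large, (8) yields $2\ln n\ge2\ln\min_i|z_i|-O(1)$.

Thus, for any data, every local minimizer has $\min_i|z_i|\le C$, and so $\max_iw_i\ge c$. On $G_t$ it follows that $|\eta_i|\le C\sqrt{\ln t}$ for all $i\in I$. If $\|\beta\|>t$, Lemma 2.3(a) applies to $\beta/\|\beta\|$ with $l=d+1$ and $\rho=C\sqrt{\ln t}/t$. □

### 3.2. Logistic, scobit and power logit models

Put $\theta=\lambda/(1+\lambda)$ and

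$$D(\lambda)=H_2(\theta/2)+\theta\ln\lambda-\ln2.$$

This function is negative on $(0,1]$, and it increases strictly to infinity on $[1,\infty)$. Its unique zero is $\lambda^*\approx1.213$.

**Theorem 3.2.** Consider the scobit model.

(a) Let (c1) hold, and let either $d\ge3$, or $d=2$ and $\lambda>\lambda^*$. There is $n_0=n_0(d,\lambda,\omega)$ such that $\liminf_{t\to\infty}t\bar F(t)>0$ for every $n\ge n_0$.

(b) Under (c2), $\bar F(t)\le t^{-1+o(1)}$ for all $d$, $\lambda$ and $n$.

(c) Under (c2), if $d=2$ and $\lambda\le\lambda^*$, then $\bar F(t)\le t^{-2+o(1)}$ for all $n$.

*Proof.* Call an observation *left* if $\eta_i<0$ and *right* otherwise. Put $(\sigma_i,r_i)=(\lambda,1)$ on the left and $(\sigma_i,r_i)=(1,\lambda)$ on the right. Then $\pi\wedge(1-\pi)\sim\sigma_ie^{-r_i|\eta_i|}$ as $|\eta_i|\to\infty$. Put $\kappa_i=2$ if $z_i>0$ and $\kappa_i=1$ otherwise, and let $h_i=\kappa_ir_i|\eta_i|$.

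*Part (a).* Take a regular sample and a point $\beta$ with $z_1,\dots,z_d>0$. Then

$$h_0=\sum_{j=1}^d\alpha_jh_j,\qquad \alpha_j=\frac{r_0\mu_j}{2r_j},\qquad \sum_{j=1}^d2r_js_j\alpha_j=-s_0r_0. \tag{9}$$

Define

$$\Lambda=\sum_{j=1}^d\alpha_j,\qquad \Psi(\alpha)=\sum_{j=1}^d\alpha_j\ln\frac{\sigma_j^2}{2\sigma_0\alpha_j}.$$

The function $\Lambda$ is not constant on the hyperplane in (9), because both signs occur. When $\Lambda=1$, the constraint in (9) says that the left observations among $1,\dots,d$ have total weight $(1+\theta)/2$ if $s_0=1$, and $\theta/2$ if $s_0=-1$. In both cases

$$\Psi(\alpha)=H(\alpha)+\theta\ln\lambda-\ln2.$$

We first find such an $\alpha$ with $\Psi(\alpha)>0$. For $d=2$, the choice $s_0=-1$ gives $\Psi=D(\lambda)>0$. For $d\ge3$, choose $s_0=1$ and divide the left weight equally among $d-1$ observations. Then

$$\Psi\ \ge\ H_2\Big(\frac{1+\theta}2\Big)+\frac{1+\theta}2\ln2+\theta\ln\lambda-\ln2\ =\ \frac{1+\theta}2\ln\frac2{1-\theta^2}+\theta\ln\theta.$$

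The last expression is positive, because $\theta\ln\theta\ge\theta(1-\ln3)-\frac13$ and $\frac12\ln2>\frac13>\ln3-1$.

Centre $K$ at the corresponding $\mu$. Take it so small that $\Lambda\ge1/2$ and $\Psi(\alpha/\Lambda)\ge3\psi$ on $K$, for some $\psi>0$. By (5), we can choose $M$ so large that, when $\zeta,z_j\ge M$,

$$\ell(q_j)\ge e^{-\psi}\tfrac12\sigma_j^2e^{-h_j},\qquad \bar\ell-\ell(q_0)\le e^{\psi}\sigma_0e^{-h_0}.$$

Lemma 2.2 now supplies $n_0$. Let $\Lambda=1-\delta$ with $\delta>0$.

Setting $h_1=\dots=h_d=T$ in (6) gives $L-\bar\ell\le Ce^{-T}-ce^{-\Lambda T}$, which is negative for large $T$. Hence the estimator exists, and $L\le\bar\ell$ at every minimizer.

Next we use the weighted inequality of arithmetic and geometric means, in the way known from the theory of circuit polynomials [10, 14]:

$$\sum_{j=1}^d\tfrac12\sigma_j^2e^{-h_j}\ \ge\ \sigma_0\,e^{\Psi(\alpha/\Lambda)}\,e^{-h_0/\Lambda}.$$

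Together with (6) and Lemma 2.2(a), this shows that $L\le\bar\ell$ forces $h_0(1/\Lambda-1)\ge\psi$. Since $\xi_0\in B$, every minimizer has $\|\beta\|\ge c/\delta$. Lemma 2.2(c), with $K'=\{0<\delta<c/t\}$, proves (a).

*Part (b).* Work on $G_t$ with a local minimizer of norm greater than $t$. We have $w_i\asymp e^{-h_i}$ everywhere. As $|\eta_i|\to\infty$,

$$w_i=r_i\sigma_i^{\kappa_i}e^{-h_i}\big(1+O(e^{-c|\eta_i|})\big),\qquad \gamma_i=h_i+o(1). \tag{10}$$

Put $u=\min_ih_i$. Then

$$h_i=u+O(\ln t)\quad(i\in I),\qquad h_i\ge u+A\ln t-C\quad(i\notin I). \tag{11}$$

If $u\le\ln^2t$, then $d+1$ observations have $|\eta_i|\le C\ln^2t$. By Lemma 2.3(a), this has probability at most $Ct^{-2+C\varepsilon}$.

Suppose from now on that $u>\ln^2t$. With $\tau_i=\operatorname{sign}(\eta_i)/(\kappa_ir_i)$, relation (11) gives $x_i^T\beta-\tau_iu=O(\ln t)$ on $I$. The number $\tau_i$ determines the side, then $\kappa_i$, and hence $Y_i$. Since $I$ contains both responses, the $\tau_i$ are not all equal on $I$.

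Lemma 2.3(b) with $l=d+1$ proves (b). With $l=d+2$, it shows that the case $|I|\ge d+2$ has probability at most $Ct^{-2+C\varepsilon}$.

*Part (c).* It remains to consider $d=2$, $|I|=3$ and $u>\ln^2t$. All $o(1)$ terms below are uniform as $t\to\infty$.

Since $W\ge cue^{-u}$, we have $\nu_ih_i/u\le C(h_i/u)^2e^{u-h_i}$. By (11), this is $o(1)$ outside $I$, while $h_i/u=1+o(1)$ on $I$. Therefore

$$\sum_{i\notin I}\nu_i=o(1),\qquad \sum_i\nu_i\ln(h_i/u)=o(1).$$

Let $p^+$ and $p^-$ be the masses that $\nu^+$ and $\nu^-$ give to the left observations. We have $w_i=W\nu_i\kappa_ir_i/h_i$. The equation $\sum s_iw_i=0$ thus gives $\sum s_i\kappa_ir_i\nu_i=o(1)$, that is,

$$2p^+-p^-=\theta+o(1). \tag{12}$$

For $a=1$, relation (10) gives $\chi_i=\ln h_i+\ln(\sigma_i^{\kappa_i}/\kappa_i)+o(1)$. Inserting this and (12) into (8), we obtain

$$H(\nu^+)-H(\nu^-)+\theta\ln\lambda-\ln2\ \ge\ -o(1). \tag{13}$$

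By (12), $p^+$ stays away from $0$ and $1$. So $I$ consists of a left and a right observation with positive margins, and one observation with a negative margin. The left side of (13) therefore equals

$$H_2\big(\tfrac{1+\theta}2\big)+\theta\ln\lambda-\ln2+o(1)\qquad\text{or}\qquad D(\lambda)+o(1),$$

according as the last observation is left or right.

The first constant is negative for $\lambda\le1$, and it is smaller than $D(\lambda)$ for $\lambda>1$. Hence (13) is impossible for large $t$ if $\lambda<\lambda^*$. If $\lambda=\lambda^*$, only the second alternative remains.

In that case number the elements of $I$ as $0$ (negative margin), $1$ (left) and $2$ (right). Put $a_i=x_i/\tau_i$, so that $h_i=a_i^T\beta$, and write $a_0=\alpha_1a_1+\alpha_2a_2$. The first coordinate of this identity is the constraint in (9).

Put $\tilde w_i=w_i/(\kappa_ir_i)=W\nu_i/h_i$. Since $\nu_0=1+o(1)$, we have $\tilde w_0\asymp\max_iw_i$. As $A=7$, equation (7) gives

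$$\tilde w_1a_1+\tilde w_2a_2-\tilde w_0a_0=O(t^{-7+\varepsilon}\tilde w_0).$$

On $G_t$ it follows that $\alpha_j=\tilde w_j/\tilde w_0+O(t^{-3})$. In particular, $\alpha=\alpha^*+o(1)$ with $\alpha^*=(\theta/2,1-\theta/2)$. By (10),

$$h_j=h_0+\ln\frac{\sigma_j^2}{2\sigma_0\alpha_j}+O(t^{-3}),\qquad j=1,2.$$

Substitution into $h_0=\alpha_1h_1+\alpha_2h_2$ yields

$$h_0(1-\Lambda)=\Psi(\alpha)+O(t^{-3}).$$

The number $\Lambda$ is an affine parameter on the line (9). At $\alpha^*$ we have $\Lambda=1$ and $\Psi=D(\lambda^*)=0$. Thus $|\Psi(\alpha)|\le C|1-\Lambda|$. Since $h_0>\ln^2t$, we conclude that $|1-\Lambda|\le t^{-3}$ for large $t$.

The solution $\beta'$ of $a_1^T\beta'=a_2^T\beta'=1$ then satisfies $|x_i^T\beta'-\tau_i|\le Ct^{-3}$ on $I$. By Lemma 2.3(b), applied to the normalized vector $(\beta',1)$, this has probability at most $Ct^{-3+C\varepsilon}$. □

### 3.3. Log-log and complementary log-log models

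Here the tail is heavier than that of a Cauchy distribution.

**Theorem 3.3.** In the complementary log-log model under (c1), there is $n_0=n_0(d,\omega)$ such that, for every $n\ge n_0$,
$$\liminf_{t\to\infty}\frac{t\,\bar F(t)}{\ln t}>0.$$

*Proof.* Take regular samples with $s_0=s_d=1$ and $s_1=\dots=s_{d-1}=-1$. The constraint on $\mu$ can be written as

$$\sum_{j<d}\mu_j=2(1-\delta),\qquad \mu_d=1-2\delta.$$

Centre $K$ at a point with $\delta=0$, with $|\delta|\le1/4$ on $K$. Consider $\delta>0$. By (5),

$$\ell(q_j)\sim\tfrac12e^{-2z_j}\ \ (1\le j<d),\qquad \ell(q_d)\sim\tfrac12\exp(-2e^{z_d}),\qquad \bar\ell-\ell(q_0)\sim e^{-\zeta}.$$

Take $z_j=T/2$ for $1\le j<d$ and $z_d=\ln T$. Then (6) gives $L-\bar\ell\le Ce^{-T}-cT^{-1}e^{-(1-\delta)T}$, which is negative for large $T$. So the estimator exists.

At a minimizer, $\ell(q_j)\le\bar\ell-\ell(q_0)$ for $1\le j\le d$. If $M$ in Lemma 2.2 is large, this implies $z_j\ge\zeta/2-1$ for $j<d$, and $z_d\ge\ln\zeta-1$. Hence

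$$\zeta\ge(1-\delta)\zeta-2+\tfrac12(\ln\zeta-1).$$

For large $M$ this gives $\delta\zeta\ge\frac13\ln\zeta\ge1$, and therefore $\zeta\ge\ln(1/\delta)/(3\delta)$. Thus $\|\hat\beta\|>t$ whenever $0<\delta<c\ln t/t$ and $t$ is large. Lemma 2.2(c) completes the proof. □

### 3.4. Finite enhancement in the logistic model

The exponent in Theorem 2.1 cannot be improved.

**Theorem 3.4.** In the logistic model under (c1) and (c2), the $k$-Med-estimator with odd $k$ satisfies $\bar F(t)=t^{-1+o(1)}$.

*Proof.* Only the upper bound is needed. Here $\varphi(\eta)=1+\operatorname{sign}(\eta)(1-e^{-|\eta|})/2$. Outside an event of probability $O(t^{-2})$, the event $G_t$ occurs and all kinks of the functions $f_i$ lie in $[-2\ln t,2\ln t]$.

Let $\beta$ be a minimizer with $\|\beta\|>t$, and let $J$ index the observations for which $\eta_i$ is a kink. If $|J|\ge d$, Lemma 2.3(a) with $l=d$ gives the required bound.

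Otherwise, differentiate along the directions that keep $\eta_i$ fixed for $i\in J$. This gives the hypothesis of Lemma 2.4 with $g_i=f_i'(\eta_i)$. Since $k$ is odd, $|g_i|\asymp e^{-|\eta_i|}$. Put $u=\min_{i\notin J}|\eta_i|$. Then $d+1$ observations, including those of $J$, satisfy

$$\eta_i=\tau_iu+O(\ln t),$$

with $\tau_i=0$ on $J$ and $\tau_i=\pm1$ elsewhere. If these $\tau_i$ are not all equal, Lemma 2.3(b) applies.

Suppose that they all equal $\tau=\pm1$, and put $\beta'=\beta-\tau u(1,0,\dots,0)^T$. By Lemma 2.3(a), $\|\beta'\|\le t^{1-2\varepsilon}$ outside an event of probability $Ct^{-2+C\varepsilon}$. Then $\tau\eta_i\ge t/3$ for every $i$, which is beyond all kinks. Near $\beta=(a,b^T)^T$ we therefore have

$$L_k=\text{const}+e^{-\tau a}F(b),\qquad F(b)=\sum_iN_ie^{-\tau b^T\xi_i},$$

where the $N_i$ belong to a finite set of nonzero numbers.

Stationarity requires $F(b)=0$ and $\nabla F(b)=0$. For $b=0$ this implies $\sum N_i\xi_i=0$, which has probability zero. For $b\ne0$ we have $\partial F/\partial\xi_1\ne0$. By the parametric form of Sard's theorem, zero is then a regular value of $F$ on $\{b\ne0\}$ for almost every design. So this last case has probability zero. □

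## 4. CONSEQUENCES FOR THE COMPARISON OF ROBUST ESTIMATORS

Under (c1) and (c2), the finiteness of the MAE is settled in all six models as follows.

| Model | $k$-Med, $k<\infty$, all $n\ge d$ | Fully enhanced median, Bianco–Yohai and least squares, $n\ge n_0$ |
|---|---|---|
| Probit | infinite | finite |
| Logistic | infinite | finite if and only if $d=2$ |
| Scobit, power logit | infinite | finite if and only if $d=2$ and $\lambda\le\lambda^*$ |
| Log-log, complementary log-log | infinite | infinite |

The finite entries hold for all $n\ge d$. The infinite entries persist when only overlapping samples are counted, provided that $n\ge2d+1$ in the middle column. So they are not caused by separation of the data.

Enhancement is discontinuous at $k=\infty$. In the probit model, the tail constant in (2) is at least of order $\sqrt{\ln k}$ as $k$ grows. Yet the fully enhanced estimator has finite moments of every order below two. Among the six models, the probit model is the only one in which full enhancement gives a finite MAE in every dimension.

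Condition (c1) survives any contamination of level less than one, so Theorem 2.1 covers every setting simulated in [9]. If the Med-, 5-Med- and 10-Med-estimators are computed exactly, their simulated MAE tends to infinity almost surely with the number of replications. Their bias is undefined in each coordinate. Under the contamination by reversed responses used there, the Bianco–Yohai estimator has a finite MAE by Theorem 3.1. It loses this property, for large $n$, in logistic regression with two normal regressors. Quantiles of the error, or bounded losses, give comparisons that are meaningful in all these cases.

These conclusions concern exact minimizers. The tables of [9] come from local numerical optimization with rejection of failed fits, which we have not modelled. Our lower bounds have constants that decrease exponentially in $n$, and they do not conflict with asymptotic normality. We have not determined the smallest $n_0$ or a matching upper bound in the log-log models. The Morgenthaler and Croux–Haesbroeck estimators compared in [9] are not covered by our assumptions on $\omega$.
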